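\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Pb}{\overline{\Phi}}

\title{On the Missing Factor in Concentration Inequalities\\ Proved by the Entropy Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a logarithmic Sobolev inequality bounds the tail of every Lipschitz function by twice the normal tail. This restores the factor of order $1/x$ that is missing from Herbst's bound $e^{-x^2/2}$, and the constant $2$ is asymptotically exact. Under Talagrand's transportation inequality, by contrast, we show that $e^{-x^2/2}$ is itself asymptotically exact. The method also gives bounds within a universal constant of the normal tail for reversible Markov chains, and for functions of independent random variables whose coordinate differences are controlled only in aggregate.
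\end{abstract}

\section{Introduction}\label{sec:intro}

Sub-Gaussian concentration inequalities bound a tail probability by $e^{-x^2/2}$, which exceeds the normal tail by a factor of order $x$. For sums of independent bounded random variables, this ``missing factor'' was recovered by \cite{talagrand1995}. \cite{bentkus2004} and \cite{pinelis2006} recovered it for martingales by comparing moments of the form $\E[(S-t)_+^\alpha]$, and \cite{kuchibhotla2024} allowed the conditional variances and ranges to be random. He asked whether Cram\'er--Chernoff bounds in general admit such an improvement. He also observed that his bounds for functions of independent random variables need a hypothesis on each coordinate separately, whereas competing results need only an aggregate one.

Those competing results come from the entropy method. This method derives a bound on the moment generating function from a logarithmic Sobolev inequality through an argument of Herbst; see \cite{ledoux1999} and \cite{blm2013}. It involves no martingale, and there are no summands to replace one at a time. In this article we recover the missing factor for the entropy method, and we find the exact asymptotic constant in its basic case.

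Throughout, $Z\sim N(0,1)$ has density $\varphi$ and tail $\Pb(x)=\P(Z\ge x)$, and $\Ent(G)=\E[G\log G]-\E[G]\log\E[G]$. There are three classical hypotheses under which a probability measure $\mu$ on $\R^n$ has dimension-free Gaussian concentration.
\begin{enumerate}
\item \emph{Strong log-concavity:} $d\mu=e^{-V}dy$ with $\nabla^2V\succeq\sigma^{-2}I$.
\item \emph{The logarithmic Sobolev inequality} \citep{gross1975}: for all bounded Lipschitz $g$,
\begin{equation}\label{eq:LS}
\Ent_\mu(g^2)\le2\sigma^2\int|\nabla g|^2\,d\mu .
\end{equation}
\item \emph{The transportation inequality} \citep{talagrand1996}: for all probability measures $\nu$,
\begin{equation}\label{eq:T2}
W_2^2(\nu,\mu)\le2\sigma^2\KL(\nu\,\|\,\mu),
\end{equation}
where $W_2$ is the quadratic Wasserstein distance and $\KL$ is the relative entropy.
\end{enumerate}
Each implies the next with the same $\sigma$, by the Bakry--\'Emery criterion and by \cite{otto2000}. Each implies that for $1$-Lipschitz $f$,
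\begin{equation}\label{eq:Herbst}
\mu(f-\E_\mu f\ge x)\le e^{-x^2/(2\sigma^2)}\quad\mbox{for all}\quad x\ge0;
\end{equation}
see \cite{aida1994} and \cite{bobkov1999}. Let $\mathcal T_{\rm LC}(x)$, $\mathcal T_{\rm LS}(x)$ and $\mathcal T_{\rm Tr}(x)$ be the suprema of the left side of~\eqref{eq:Herbst} over all $n$, all $1$-Lipschitz $f$, and all $\mu$ satisfying the respective hypothesis with $\sigma=1$. Our results show that the three hypotheses give different tails: as $x\to\infty$,
\begin{equation}\label{eq:three}
\mathcal T_{\rm LC}(x)\sim\Pb(x),\qquad \mathcal T_{\rm LS}(x)\sim2\,\Pb(x),\qquad \mathcal T_{\rm Tr}(x)\sim e^{-x^2/2}.
\end{equation}
Moreover, $\mathcal T_{\rm LS}(x)\le2\Pb(x)$ for every $x\ge0$.

The first relation in~\eqref{eq:three} is a standard consequence of the isoperimetric inequality of \cite{bakry1996}. To our knowledge the other two are new, and we know of no published bound $\mathcal T_{\rm LS}(x)=o(e^{-x^2/2})$. Recent work on normal-tail bounds has dealt with vector-valued martingales \citep{juskevicius2026} and with statistics that admit a Gaussian approximation \citep{austern2022,laha2026}. The random variables considered here need not be close to normal.

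\paragraph{On the Proof Techniques.}
The moment comparison used by Bentkus and Pinelis is false under~\eqref{eq:LS}, for every order $\alpha$ (Theorem~\ref{thm:sharp}). We therefore keep the exponential function, but apply it to $\min\{f,x\}$. This function has no gradient on the event $\{f>x\}$, so the probability of that event enters Herbst's differential inequality as a negative term. The moment generating function must stay positive, and this limits the size of the term. All values of the exponential parameter contribute, and integrating over them produces the missing factor.

Truncated exponential weights are familiar from decay estimates under a spectral gap \citep{agmon1982,li2001}. Our lower bounds use two further classical devices: the IMS localization formula for Schr\"odinger operators, and the monotone transport computation of \cite{talagrand1996}. The proofs are in the supplement.

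\section{Improving Herbst's Inequality}\label{sec:Herbst}

Let $\mu$ be a Borel probability measure on a metric space $(\mathcal X,d)$. We interpret $|\nabla g|(y)$ as the local slope $\limsup_{z\to y}|g(z)-g(y)|/d(z,y)$, which is zero at isolated points. Under~\eqref{eq:LS}, Lipschitz functions are integrable \citep{aida1994,ledoux1999}. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose $\mu$ satisfies~\eqref{eq:LS} and $f$ is $1$-Lipschitz. Then for all $x\ge0$,
\begin{equation}\label{eq:main}
\mu(f-\E_\mu f\ge x)\le2\,\P(\sigma Z\ge x).
\end{equation}
\end{theorem}

The proof is in Section~\ref{app:main}. The right side of~\eqref{eq:main} is strictly smaller than that of~\eqref{eq:Herbst} for every $x>0$. For example, the resulting bound on the $95\%$ quantile is $1.96\sigma$ in place of $2.45\sigma$. Since~\eqref{eq:LS} tensorizes, the theorem applies to Lipschitz functions of any number of independent random variables whose laws satisfy~\eqref{eq:LS}.

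By the reflection principle, $2\Pb(x)$ is the probability that a Brownian motion reaches $x$ by time $1$. Doob's inequality therefore gives
\[
2\,\P(\sigma Z\ge x)\le\inf_{\lambda\ge0}\E\left[\left(1+\frac\lambda\alpha(\sigma Z-x)\right)_+^\alpha\right]\quad\mbox{for all}\quad\alpha\ge1 .
\]
Thus Theorem~\ref{thm:main} implies the Bentkus-style tail bound of every order $\alpha\ge1$. It also has a form for sets.

\begin{corollary}\label{cor:sets}
Under~\eqref{eq:LS}, any two Borel sets $A,B$ of positive measure satisfy
\[
\frac{d(A,B)}{\sigma}\le\Pb^{-1}\left(\frac{\mu(A)}2\right)+\Pb^{-1}\left(\frac{\mu(B)}2\right).
\]
\end{corollary}

The Gaussian isoperimetric inequality is this statement with $\mu(A)$ and $\mu(B)$ in place of their halves. So~\eqref{eq:LS} implies Gaussian isoperimetry in its integrated form, with the same $\sigma$, up to a factor $2$ in each measure. No curvature assumption is needed.

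\section{Optimality and the Transportation Inequality}\label{sec:sharp}

The Gaussian measure shows that~\eqref{eq:main} loses at most a factor $2$. That factor is needed even far out in the tail.

\begin{theorem}\label{thm:sharp}
Let $\mathcal M$ be the set of mean zero probability measures on $\R$ satisfying~\eqref{eq:LS} with $\sigma=1$.
\begin{enumerate}
\item There is an absolute constant $C$ such that, for all large $x$, some $\mu\in\mathcal M$ has
\[
\mu([x,\infty))\ge2\,\Pb(x)\,(1-C/x).
\]
\item For every $\alpha>0$ there are $\mu\in\mathcal M$ and $r\in\R$ with $\int(y-r)_+^\alpha\,d\mu(y)>\E[(Z-r)_+^\alpha]$.
\end{enumerate}
\end{theorem}

The example, given in Section~\ref{app:sharp}, is a Gaussian whose tail beyond a point is replaced by an atom of about twice the mass. Changing $\sigma$ by $c/x^2$ already changes the tail by a constant factor, so its logarithmic Sobolev inequality must be verified with high precision.

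Inequality~\eqref{eq:T2} is equivalent to dimension-free Gaussian concentration \citep{gozlan2009}, and one might expect it to give the missing factor as well. It gives no asymptotic improvement at all.

\begin{theorem}\label{thm:T2}
For every $\eta>0$ and all sufficiently large $x$, there is a mean zero probability measure $\mu$ on $\R$ that satisfies~\eqref{eq:T2} with $\sigma=1$ and has $\mu([x,\infty))\ge e^{-\eta}e^{-x^2/2}$.
\end{theorem}

The proof is in Section~\ref{app:T2}, where we also deduce~\eqref{eq:three}. That~\eqref{eq:T2} is strictly weaker than~\eqref{eq:LS} was first shown by \cite{cattiaux2006}. Theorems~\ref{thm:main} and~\ref{thm:T2} show that the difference is visible in the tails of Lipschitz functions.

\section{Modified Inequalities and Functions of Independent Random Variables}\label{sec:discrete}

The argument is not restricted to Gaussian tails. Let $0<\lambda_0\le\infty$, and let $H:[0,\lambda_0)\to[0,\infty)$ be continuous and non-decreasing, with $H(0)=0$ and
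\begin{equation}\label{eq:Lambda}
\Lambda(\lambda):=\lambda\int_0^\lambda\frac{H(s)}{s^2}\,ds<\infty\quad\mbox{for}\quad0<\lambda<\lambda_0 .
\end{equation}

\begin{theorem}\label{thm:general}
Suppose $\Ent_\mu(e^g)\le\int H(|\nabla g|)e^g\,d\mu$ for every $g$ that is bounded above and has Lipschitz constant less than $\lambda_0$. Then for every integrable $1$-Lipschitz $f$ and every $x>0$,
\[
\mu(f-\E_\mu f\ge x)\le\left(\int_0^{\lambda_0}\frac{H(\lambda)}\lambda\,e^{\lambda x-\Lambda(\lambda)}\,d\lambda\right)^{-1}.
\]
\end{theorem}

Herbst's argument gives $(\sup_\lambda e^{\lambda x-\Lambda(\lambda)})^{-1}$, so the theorem replaces a supremum by an integral. For instance, take $H(\lambda)=\lambda^q/p$ with $1/p+1/q=1$, a form that arises for uniformly convex potentials \citep{bobkov2000}. By Laplace's method, the classical bound $e^{-x^p/p}$ gains a factor of order $x^{-p/2}$.

For discrete gradients, truncation does not remove the gradient on the tail event, because one step can cross the truncation level. The missing factor can still be recovered, since long steps contribute less than quadratically to the entropy. We treat three settings. Each specifies an integrable random variable $S$ and finitely many random differences $d_j\ge0$ with weights $w_j\ge0$.
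\begin{enumerate}
\item[(a)] \emph{One-sided differences.} Here $S=F(X_1,\ldots,X_n)$ with independent $X_i$, and $S_i\le S$ is a function of $(X_k)_{k\ne i}$. Set $d_i=S-S_i$ and $w_i=1$.
\item[(b)] \emph{Random ranges.} Here $S$ is as in (a), and $A_i\le S\le B_i$, where $A_i,B_i$ are functions of $(X_k)_{k\ne i}$. Set $d_i=B_i-A_i$ and $w_i=1/4$.
\item[(c)] \emph{Markov chains.} Here $Q(y,z)$ are the rates of a finite chain that is reversible for $\mu$ and satisfies, for some $\rho>0$ and all $g$,
\begin{equation}\label{eq:MLS}
\rho\Ent_\mu(e^g)\le\frac12\sum_{y,z}\mu(y)Q(y,z)\big(e^{g(y)}-e^{g(z)}\big)\big(g(y)-g(z)\big).
\end{equation}
Let $S=f(X)$ with $X\sim\mu$. For $z\neq X$, take either $d_z=|f(X)-f(z)|$ and $w_z=Q(X,z)/\rho$, or $d_z=(f(X)-f(z))_+$ and $w_z=2Q(X,z)/\rho$.
\end{enumerate}

\begin{theorem}\label{thm:discrete}
In any of these settings, suppose $\sum_jw_jd_j^2\le\sigma^2$ almost surely. Then for all $x\ge0$,
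\begin{equation}\label{eq:discrete}
\P(S-\E S\ge x)\le C\,\P(\sigma Z\ge x),
\end{equation}
with $C=13$ in (a) and (c), and $C=31$ in (b). If also $d_j\le b$ almost surely whenever $w_j>0$, then
\begin{equation}\label{eq:shift}
\P(S-\E S\ge x+b)\le2\,\P(\sigma Z\ge x).
\end{equation}
\end{theorem}

The proof is in Section~\ref{app:discrete}. The classical bound in all three settings is $e^{-x^2/(2\sigma^2)}$; see \cite{maurer2006} and \citet[Theorems 6.5 and 6.7]{blm2013} for (a) and (b). For deterministic ranges in (b), martingale methods already give a smaller $C$ \citep{pinelis2006,kuchibhotla2024}. Here each range may depend on all the other coordinates.

In each setting $N(0,\sigma^2)$ is a limit law of $S-\E S$, so~\eqref{eq:discrete} is optimal up to the value of $C$. Rademacher sums show this for (b) and (c). For (a), take $S=\sigma\sum_{k=1}^Nk^{-1/2}$, where $N$ is a sum of $n$ independent Bernoulli$(n^{-1/2})$ variables, and obtain $S_i$ by setting the $i$-th of them to zero.

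\paragraph{Convex Lipschitz Functions.}
Let $X_1,\ldots,X_n$ be independent with values in $[0,1]$, and let $F$ be convex and $L$-Lipschitz in the Euclidean norm. If $S_i$ is the infimum of $F$ over the $i$-th coordinate, then $\sum_i(S-S_i)^2\le L^2$ \citep[proof of Theorem 6.10]{blm2013}. Hence $\P(S-\E S\ge x)\le13\,\Pb(x/L)$.

\paragraph{Random Bases of a Matroid.}
The bases-exchange walk on a matroid of rank $r$ satisfies~\eqref{eq:MLS} with $\rho=1/r$ \citep{cryan2021}. Suppose $X$ is a uniformly random basis and $f$ changes by at most $1$ under an exchange. Then $\P(f(X)-\E f(X)\ge x+1)\le2\,\Pb(x/\sqrt r)$.

\section{Comments and Open Questions}

The bound $(2+o(1))\Pb(x)$ holds under a weaker hypothesis than~\eqref{eq:LS}, namely the transportation-information inequality $W_1^2(\nu,\mu)\le\int|\nabla\log(d\nu/d\mu)|^2d\nu$ of \cite{guillin2009}. The short argument is at the end of Section~\ref{app:main}. So a transportation inequality yields the missing factor when it is stated with Fisher information, although it does not when stated with relative entropy.

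We have not determined $\mathcal T_{\rm LS}(x)$ for fixed $x>0$, nor the best constants in~\eqref{eq:discrete}. In (b) and (c) the best constant exceeds $2$: a sum of two Rademacher variables forces $C\ge1/(4\Pb(\sqrt2))>3.17$. In particular, the shift in~\eqref{eq:shift} cannot simply be dropped.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``On the Missing Factor in Concentration Inequalities Proved by the Entropy Method''
\end{center}

\section{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:sets} and Theorem~\ref{thm:general}}\label{app:main}

In both lemmas below, $t>0$, and $Y\le t$ is an integrable random variable with $\E Y\le0$. The event $A$ has probability $p>0$, and $Y=t$ on $A$. The function $M(\lambda)=\E e^{\lambda Y}$ is smooth on $(0,\infty)$, and
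\begin{equation}\label{eq:identity}
\Ent(e^{\lambda Y})=\lambda M'-M\log M=\lambda^2M\left(\frac{\log M}\lambda\right)',\qquad\lim_{\lambda\downarrow0}\frac{\log M(\lambda)}\lambda=\E Y .
\end{equation}

\begin{lemma}\label{lem:Gauss}
If $\Ent(e^{\lambda Y})\le\frac{\lambda^2}2\E[e^{\lambda Y}\mathbf 1_{A^c}]$ for all $\lambda>0$, then $p\le2\Pb(t)$.
\end{lemma}

\begin{proof}
Define
\[
a(\lambda)=t-\frac{\log M(\lambda)}\lambda,\qquad u=a+\frac\lambda2,\qquad v=a-\frac\lambda2 .
\]
Since $pe^{\lambda t}\le M\le e^{\lambda t}$, we have $0\le a\le\lambda^{-1}\log(1/p)$. Hence $u\to\infty$ and $v\to-\infty$ as $\lambda\to\infty$. As $\lambda\downarrow0$, both tend to $a_0:=t-\E Y\ge t$.

By~\eqref{eq:identity}, the hypothesis reads $-a'\le\frac12(1-pe^{\lambda a})$. Because $u^2-v^2=2\lambda a$, this is
\[
u'\ge\frac p2\,e^{\lambda a}=\frac p2\,\frac{\varphi(v)}{\varphi(u)} .
\]
In particular $u'>0$. We also have $\varphi(v)\ge\varphi(u)$ and $u'-v'=1$. Therefore
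\[
\varphi(u)u'\ge\frac p2\,\varphi(v)(u'-v')\ge\frac p2\big(\varphi(u)u'-\varphi(v)v'\big).
\]
Integrating over $\lambda\in(0,\infty)$ gives
\[
\Pb(a_0)\ge\frac p2\big(\Pb(a_0)+1-\Pb(a_0)\big)=\frac p2 .
\]
Since $a_0\ge t$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:general}
Let $H,\Lambda$ be as in~\eqref{eq:Lambda}, and let $\theta:(0,\lambda_0)\to[0,1]$ be continuous. Suppose
\[
\Ent(e^{\lambda Y})\le H(\lambda)\,\E\big[e^{\lambda Y}(1-\theta(\lambda)\mathbf 1_A)\big]\quad\mbox{for}\quad0<\lambda<\lambda_0 .
\]
Then $\log M\le\Lambda$ on $(0,\lambda_0)$, and
\[
p\int_0^{\lambda_0}\theta(\lambda)\frac{H(\lambda)}\lambda\,e^{\lambda t-\Lambda(\lambda)}\,d\lambda\le1 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:identity}, $(\lambda^{-1}\log M)'\le H/\lambda^2$, which gives $\log M\le\Lambda$. Since $\lambda\Lambda'=\Lambda+H$,
\[
\lambda M'=M\log M+\Ent(e^{\lambda Y})\le\lambda\Lambda'M-p\,\theta He^{\lambda t}.
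\]
Thus $(Me^{-\Lambda})'\le-p\,\theta\lambda^{-1}He^{\lambda t-\Lambda}$. The function $Me^{-\Lambda}$ starts at $1$ and stays positive, so integration finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
We may assume $\E_\mu f=0$, $x>0$ and $\mu(f\ge x)>0$. Fix $0<t<x$, and set $Y=\min\{f,t\}$ and $A=\{f>t\}$. The set $A$ is open, so $|\nabla Y|\le\mathbf 1_{A^c}$.

For Theorem~\ref{thm:main}, rescale the metric so that $\sigma=1$. The function $e^{\lambda Y/2}$ is bounded and Lipschitz, and~\eqref{eq:LS} applied to it gives the hypothesis of Lemma~\ref{lem:Gauss}. For Theorem~\ref{thm:general}, the choice $g=\lambda Y$ gives the hypothesis of Lemma~\ref{lem:general} with $\theta=1$. In both cases, use $\mu(f\ge x)\le\mu(A)$ and let $t\uparrow x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
Let $r=d(A,B)$, $f=\min\{d(\cdot,A),r\}$ and $m=\E_\mu f\in[0,r]$. Theorem~\ref{thm:main} for $-f$ and for $f$ gives $\mu(A)\le2\Pb(m/\sigma)$ and $\mu(B)\le2\Pb((r-m)/\sigma)$. Invert these inequalities and add them.
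\end{proof}

Finally, suppose that $\mu$ satisfies only the transportation-information inequality. Take $Y$ and $A$ as in the proof of Theorem~\ref{thm:main}, and let $d\nu=e^{\lambda Y}d\mu/M$. Then
\[
\frac{M'}M\le\E_\nu Y-\E_\mu Y\le W_1(\nu,\mu)\le\lambda\sqrt{1-\frac{pe^{\lambda t}}M}\le\lambda-\frac{\lambda pe^{\lambda t}}{2M}.
\]
This is the differential inequality in the proof of Lemma~\ref{lem:general}, with $H=\Lambda=\lambda^2/2$ and $\theta=1$. It gives $p\le2\varphi(t)/\E[(t+Z)_+]\le2\varphi(t)/t$.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Here $C$ denotes an absolute constant that may change from line to line, and $\gamma$ is the standard Gaussian measure. For large $b$, define the finite measure
\[
\nu=\varphi(y)\mathbf 1\{y<b\}\,dy+m\,\delta_b,\qquad m=2\varphi(b)/b .
\]
Then $\Pb(b)\le m\le3\Pb(b)$ and $1\le\nu(\R)\le1+m$. Write $\bar\nu=\nu/\nu(\R)$ and $D(g)=\int_{-\infty}^b(g')^2\varphi$. We will show that every bounded Lipschitz $g$ satisfies
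\begin{equation}\label{eq:weighted}
\nu(\R)\Ent_{\bar\nu}(g^2)\le2\int_{-\infty}^b\omega\,(g')^2\varphi,\qquad\omega=1+Cbe^{-b}+Cb^{-2}\mathbf 1_{[b-2,b]} .
\end{equation}

We may assume that $g\ge0$, that $g$ is constant on $[b,\infty)$, and that $\int g^2d\gamma=1$. Put
\[
h=g-1,\qquad J=[b-1,b],\qquad N=\int_Jh^2\,d\nu .
\]
The bounds on $m$ and the inequality $h^2\le g^2+1$ give $\int_{b-1}^\infty h^2d\gamma\le N\le4$. Let $\Psi(s)=s\log s-s+1$ and $\Theta(s)=\Psi((1+s)^2)$. For any probability measure, $\E\Psi(G)=\Ent(G)+\Psi(\E G)$. Since $\Psi\ge0$, the left side of~\eqref{eq:weighted} is at most $\int\Theta(h)\,d\nu$.

\paragraph{Step 1: an integration by parts.}
Let $k$ be Lipschitz on $[a,b]$ with $k(a)=0$, and let $u=k\sqrt\varphi$. Then $k'\sqrt\varphi=u'+yu/2$, so
\[
2\int_a^b(k')^2\varphi=2\int_a^b(u')^2+\int_a^b\left(\frac{y^2}2-1\right)u^2+b\,u(b)^2 .
\]
Our choice of $m$ makes $b\,u(b)^2=(b^2/2)\,m\,k(b)^2$. Hence
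\begin{equation}\label{eq:parts}
2\int_a^b(k')^2\varphi\ge2\int_a^b(u')^2+\int_{[a,b]}\left(\frac{y^2}2-1\right)k^2\,d\nu .
\end{equation}

\paragraph{Step 2: localization.}
On $J$, let $\chi_1$ and $\chi_2$ be the cosine and the sine of $\pi(y-b+1)/2$. Extend them continuously by constants, and set $h_i=\chi_ih$. Since $\chi_1^2+\chi_2^2=1$,
\[
D(h_1)+D(h_2)\le D(g)+CN .
\]
We have $|\Theta(s)-s^2\log(1+s^2)|\le Cs^2$ for $s\ge-1$. We also have $1+h^2\le(1+h_i^2)/\chi_i^2$ where $\chi_i>0$, so $h^2\log(1+h^2)\le\sum_ih_i^2\log(1+h_i^2)+h^2\log2$. As $h_1=h$ to the left of $J$ and $h_1=0$ on $[b,\infty)$, it follows that
\begin{equation}\label{eq:split}
\int\Theta(h)\,d\nu\le\int\Theta(h_1)\,d\gamma+\int_Jh_2^2\log(1+h_2^2)\,d\nu+CN .
\end{equation}

For the first term on the right, note that
\[
\left|\int(1+h_1)^2d\gamma-1\right|\le\int_{b-1}^\infty(2|h|+h^2)\,d\gamma\le2\sqrt N+N\le4\sqrt N .
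\]
The Gaussian logarithmic Sobolev inequality and $\Psi(s)\le(s-1)^2$ then give $\int\Theta(h_1)\,d\gamma\le2D(h_1)+16N$.

For the second term, let $u=h_2\sqrt\varphi$ on $J$, and take norms with respect to Lebesgue measure on $J$. Then
\[
\log(1+h_2^2)=\log(\varphi+u^2)-\log\varphi\le\|u\|_\infty^2+\frac{y^2}2+1 .
\]
Since $u(b-1)=0$, we have $\|u\|_\infty^2\le2\|u\|_2\|u'\|_2\le2\sqrt N\|u'\|_2$. Consequently $N\|u\|_\infty^2\le2\|u'\|_2^2+N^3/2$. By~\eqref{eq:parts} and $N\le4$, the second term is at most $2D(h_2)+CN$.

Substituting both estimates in~\eqref{eq:split}, we get
\begin{equation}\label{eq:defect}
\int\Theta(h)\,d\nu\le2D(g)+CN .
\end{equation}

\paragraph{Step 3: bounding $N$.}
Since $0\le\int g\,d\gamma\le1$, the Gaussian Poincar\'e inequality gives
\[
\int h^2d\gamma=2\left(1-\int g\,d\gamma\right)\le2\operatorname{Var}_\gamma(g)\le2D(g).
\]
So $h^2\le CD(g)$ at some point of $[0,1]$. By the Cauchy--Schwarz inequality, $h(b-2)^2\le CbD(g)/\varphi(b-2)$. As $\nu(J)\le2\varphi(b-1)$, we obtain $h(b-2)^2\nu(J)\le Cbe^{-b}D(g)$.

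Next, apply~\eqref{eq:parts} on $[b-2,b]$ to $k=h-h(b-2)$. This gives $\int_Jk^2d\nu\le Cb^{-2}\int_{b-2}^b(g')^2\varphi$. Hence
\[
N\le Cbe^{-b}D(g)+Cb^{-2}\int_{b-2}^b(g')^2\varphi .
\]
Together with~\eqref{eq:defect}, this proves~\eqref{eq:weighted}.

\paragraph{Step 4: the example.}
Define $U$ by $U'=\omega^{-1/2}$ and $\int U\,d\nu=0$, and let $\mu$ be the image of $\bar\nu$ under $U$. Applying~\eqref{eq:weighted} to $g\circ U$ shows that $\mu\in\mathcal M$. The form of $\omega$ and the identity $\int y\,d\nu=\varphi(b)$ give
\[
|U(y)-y|\le C_0b^{-2}\quad\mbox{for}\quad0\le y\le b,
\]
with an absolute constant $C_0$.

For the first assertion, take $b=x+C_0x^{-2}$. Then $U(b)\ge x$, and so
\[
\mu([x,\infty))\ge\frac m{1+m}\ge\frac{2\varphi(x)}x\left(1-\frac Cx\right)\ge2\Pb(x)\left(1-\frac Cx\right).
\]

For the second, fix $\tau>2\alpha$, set $r=b-\tau/b$, and let $b\to\infty$. The substitution $y=r+s/b$ gives
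\[
\frac{b^{\alpha+1}}{\varphi(r)}\int(y-r)_+^\alpha\,d\mu\to\int_0^\tau s^\alpha e^{-s}ds+2\tau^\alpha e^{-\tau},\qquad
\frac{b^{\alpha+1}}{\varphi(r)}\,\E[(Z-r)_+^\alpha]\to\int_0^\infty s^\alpha e^{-s}ds .
\]
Since $s^\alpha\le\tau^\alpha e^{\alpha(s-\tau)/\tau}$, we have $\int_\tau^\infty s^\alpha e^{-s}ds\le\tau^\alpha e^{-\tau}/(1-\alpha/\tau)<2\tau^\alpha e^{-\tau}$. The first limit is therefore strictly larger. \qed

\section{Proof of Theorem~\ref{thm:T2}}\label{app:T2}

Let $R$ be large, let $\kappa=R^{1/4}$, and let $\xi$ be a standard exponential random variable. All $o(\cdot)$ terms refer to $R\to\infty$ and are bounded in terms of $R$ alone. For $y\ge0$, define
\[
F(y)=\min\{y,R\}+\kappa\min\{y,1\}+\kappa\min\{(y-R+1)_+,1\}-c_R,
\]
where $c_R$ is chosen so that $\E F(\xi)=0$. The law $\mu$ of $F(\xi)$ has an atom of mass $e^{-R}$ at
\[
L:=F(R)=R+\kappa+\kappa/e-1+o(1).
\]
Set $\Gamma=L^2/R$, so that $R\le\Gamma=R(1+o(1))$. We will prove that for all $\nu$,
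\begin{equation}\label{eq:T2claim}
W_2^2(\nu,\mu)\le\Gamma\,(1+o(1/R))\,\KL(\nu\,\|\,\mu).
\end{equation}
This suffices. Indeed, after $\mu$ is rescaled to satisfy~\eqref{eq:T2} with $\sigma=1$, its atom lies at a point $x_R>0$ with $x_R^2/2=R-o(1)$. Taking $R=x^2/2+\eta$ gives $x_R\ge x$ for large $x$.

Since $\mu$ has compact support, a truncation argument lets us assume that $\varrho=d\nu/d\mu$ is bounded above and away from zero. Let $T$ be the increasing bijection of $[0,\infty)$ for which $T(\xi)$ has density $\varrho(F(y))e^{-y}$. Then $F(T(\xi))$ has law $\nu$. Write $T$ also for $T(\xi)$, and set
\[
d=T-\xi,\qquad\Delta=F(T)-F(\xi),\qquad\mathcal K=\KL(\nu\,\|\,\mu).
\]
Then $W_2^2(\nu,\mu)\le\E\Delta^2$, and $\mathcal K$ is also the relative entropy of the law of $T$ with respect to that of $\xi$.

Let $q_0,q_1,q_2$ be the probabilities that $T$ lies in $I_0=[0,R/3]$, $I_1=(R/3,2R/3]$ and $I_2=(2R/3,\infty)$. Note that $T\in I_2$ if and only if $\xi>\log(1/q_2)$.

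\paragraph{Case 1: $q_2<1/e$.}
The change of variables formula gives $\mathcal K=\E[d-\log T']$. As a function of $\xi$, the displacement $d$ is bounded, is Lipschitz, and vanishes at $0$. Let $w(s)=2/(2+s)$ for $s\ge0$ and $w(s)=1-s/2$ for $s<0$, and let $W(s)=\int_0^sw$. The inequality $\log z\le z-1$ at $z=w(d)T'$ gives
\[
-\log T'\ge\log w(d)+1-w(d)-w(d)\,d' .
\]
Integration by parts gives $\E[w(d)d']=\E W(d)$. Therefore
\[
\mathcal K\ge\E\,c(d),\qquad c(s):=s-W(s)+\log w(s)+1-w(s).
\]
For $s<0$ we have $c(s)=s^2/4+\log(1+|s|/2)-|s|/2\ge s^2/8$. For $s\ge0$,
\[
c(s)=s-3\log(1+s/2)+\frac s{2+s},\qquad c'(s)=\frac{s(s+1)}{(s+2)^2}.
\]
So there are absolute constants $s_0,c_0>0$ such that $c(s)\ge c_0s^2$ for $s\le s_0$ and $c(s)\ge0.9s$ for $s\ge s_0$.

We claim that $\Delta^2/\Gamma\le c(d)$ pointwise when $R$ is large. Since $|\Delta|\le|d|+2\kappa\min\{1,|d|\}$,
\[
\frac{\Delta^2}\Gamma\le\frac{5d^2}{4R}+\frac{20\kappa^2}R\min\{1,d^2\}.
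\]
The right side is at most $c_0d^2$ for all $d$, and at most $0.9d$ for $s_0\le d\le2R/3$. This proves the claim when $d\le2R/3$.

If $d>2R/3$, then $T\in I_2$ and hence $\xi>1$. In this case $0\le\Delta\le s+\kappa$, where $s=\min\{d,R\}$. The convex function $s\mapsto(s+\kappa)^2/\Gamma-s$ equals $-(2/9+o(1))R$ at $s=2R/3$ and $-(2/e+o(1))\kappa$ at $s=R$. So it is at most $-\kappa/2$ between these points, and
\[
\Delta^2/\Gamma\le s-\kappa/2\le s-3\log(1+R/2)\le c(s)\le c(d).
\]
The claim follows, and it gives $\E\Delta^2\le\Gamma\mathcal K$.

\paragraph{Case 2: $q_2\ge1/e$.}
Let $g=F^2/\Gamma$ and $z_j=\E[e^{g(\xi)}\mathbf 1\{\xi\in I_j\}]$. We have $g(y)\le(y+2\kappa)^2/R$. Dominated convergence therefore gives $z_0=1+o(1)$. On $I_1$ we have $y-g(y)\ge(2/9-o(1))R$, so $z_1\le e^{-R/5}$. Next, $g=R$ on $[R,\infty)$, while for $y=R-s$ with $0<s<R/3$,
\[
g(y)=R-\frac RL\left(1+\frac{F(y)}L\right)\big(s+\kappa\min\{s,1\}\big)\le R-\frac32\big(s+\kappa\min\{s,1\}\big).
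\]
Hence $z_2\le1+\int_0^\infty e^{-s/2-\kappa\min\{s,1\}}ds=1+o(1)$. The variational formula for relative entropy, applied to $g+\sum_j\mathbf 1_{I_j}\log(q_j/z_j)$, now gives
\begin{equation}\label{eq:DV}
\mathcal K\ge\E g(T)+\sum_jq_j\log q_j+\frac{q_1R}5-o(1).
\end{equation}
Since $g\ge(4/9-o(1))R$ on $I_2$, this implies $\mathcal K\ge R/10$.

On the other hand, $\E F(\xi)=0$ and $\E F(\xi)^2=O(\kappa^2)=o(\Gamma)$, so
\begin{equation}\label{eq:expand}
\frac{\E\Delta^2}\Gamma=\E g(T)-\frac2\Gamma\operatorname{Cov}(F(T),F(\xi))+o(1).
\end{equation}
With an independent copy $\tilde\xi$ of $\xi$, the covariance equals
\[
\E\Big[\big(F(T(\xi))-F(T(\tilde\xi))\big)\big(F(\xi)-F(\tilde\xi)\big)\mathbf 1\{\xi>\tilde\xi\}\Big],
\]
and the integrand is non-negative. Restrict it to the event $\{\xi>1,\ T(\tilde\xi)\in I_0\}$, which has probability $q_0/e$. On this event $T(\xi)\in I_2$, so the first factor is at least $R/3$. Also, $\tilde\xi$ ranges over an interval $[0,y_0]$ with $y_0\le1$. So the second factor is at least $\kappa(1-\tilde\xi)$, whose conditional mean is at least $\kappa/2$. Hence the covariance is at least $R\kappa q_0/(6e)$.

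Combining this with~\eqref{eq:DV} and~\eqref{eq:expand}, we get
\[
\frac{\E\Delta^2}\Gamma\le\mathcal K-\sum_jq_j\log q_j-\frac\kappa9(q_0+q_1)+o(1)\le\mathcal K+\log\big(1+2e^{-\kappa/9}\big)+o(1).
\]
The last step maximizes over probability vectors $(q_0,q_1,q_2)$. As $\mathcal K\ge R/10$, the right side is at most $\mathcal K(1+o(1/R))$. This proves~\eqref{eq:T2claim}. \qed

\begin{proof}[Proof of~\eqref{eq:three}]
The second relation follows from Theorems~\ref{thm:main} and~\ref{thm:sharp}. The third follows from~\eqref{eq:Herbst} and Theorem~\ref{thm:T2}.

For the first, the Gaussian measure gives $\mathcal T_{\rm LC}\ge\Pb$. Conversely, the isoperimetric inequality of \cite{bakry1996} implies that $f$ has the law of $G(Z)$ for a non-decreasing $1$-Lipschitz function $G$. If $\mu(f-\E_\mu f\ge x)=\Pb(y)$, then
\[
x\le G(y)-\E G(Z)\le\E[(y-Z)_+]=y+\E[(Z-y)_+].
\]
For large $x$ this forces $y\ge x-1$, and then $y\ge x-\varphi(x-1)$. Hence $\Pb(y)\le(1+o(1))\Pb(x)$.
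\end{proof}

\section{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}

Assume $\E S=0$ and $\sigma=1$. Let $K=1$ in (a) and (c), let $K=4$ in (b), and put $\psi(u)=\min\{u^2/2,Ku\}$ for $u\ge0$. For $t>0$ and $Y=\min\{S,t\}$, we first show that
\begin{equation}\label{eq:jump}
\Ent(e^{\lambda Y})\le\E\Big[e^{\lambda Y}\sum_jw_j\,\psi\big(\lambda(d_j-(S-t)_+)_+\big)\Big]\quad\mbox{for all}\quad\lambda>0 .
\end{equation}
In (a) and (b) we use the subadditivity of entropy, $\Ent(G)\le\sum_i\E[\Ent_i(G)]$, where the subscript $i$ denotes integration in $X_i$ alone \citep[Theorem 4.10]{blm2013}.

\emph{Setting (a).} For any $c>0$ not depending on $X_i$, we have $\Ent_i(G)\le\E_i[G\log(G/c)-G+c]$. Take $G=e^{\lambda Y}$ and $c=e^{\lambda\min\{S_i,t\}}$. The integrand becomes $e^{\lambda Y}(u-1+e^{-u})$ with $u=\lambda(d_i-(S-t)_+)_+$, and $u-1+e^{-u}\le\psi(u)$.

\emph{Setting (b).} Suppose $V$ takes values in an interval of length $u$. Then
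\[
\frac{\Ent(e^V)}{\E e^V}=\int_0^1s\operatorname{Var}_s(V)\,ds\le\frac{u^2}8,
\]
where $\operatorname{Var}_s$ is the variance under the tilt by $e^{sV}$. The same ratio is at most $u$, because $e^V/\E e^V\le e^u$. So it is at most $\psi(u)/4$. Given $(X_k)_{k\ne i}$, the variable $\lambda Y$ lies in an interval of length
\[
\lambda(\min\{B_i,t\}-\min\{A_i,t\})\le\lambda(d_i-(S-t)_+)_+ .
\]
This gives~\eqref{eq:jump}.

\emph{Setting (c).} Put $u=g(y)-g(z)$. By reversibility, the right side of~\eqref{eq:MLS} equals each of
\[
\sum_{y,z}\mu(y)Q(y,z)e^{g(y)}\,|u|\tanh(|u|/2)\quad\mbox{and}\quad\sum_{y,z}\mu(y)Q(y,z)e^{g(y)}\,u_+(1-e^{-u_+}).
\]
We have $|u|\tanh(|u|/2)\le\psi(|u|)$ and $u_+(1-e^{-u_+})\le2\psi(u_+)$. Take $g=\lambda\min\{f,t\}$ and $y=X$. Then $\lambda(d_z-(S-t)_+)_+$ bounds $|u|$ for the first choice of $d_z$, and it bounds $u_+$ for the second. This proves~\eqref{eq:jump} in all cases.

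\medskip
The sum in~\eqref{eq:jump} is always at most $\lambda^2/2$. If the differences are bounded by $b$, it vanishes on $A=\{S\ge t+b\}$. Lemma~\ref{lem:Gauss} then gives~\eqref{eq:shift}.

To prove~\eqref{eq:discrete}, we use the inequality
\[
\psi(u)\le\frac K{K+c}\cdot\frac{(u+c)^2}2\quad\mbox{for}\quad u\ge0,\ c>0 .
\]
For $u\le2K$ it follows from $(u/(u+c))^2\le(2K/(2K+c))^2\le K/(K+c)$. For $u>2K$ it follows from $2Ku/(u+c)^2\le2K/(u+2c)\le K/(K+c)$.

Let $A=\{S\ge t+1/t\}$ and take $c=\lambda/t$. On $A$, the sum in~\eqref{eq:jump} is then at most $(1-\theta(\lambda))\lambda^2/2$, where $\theta(\lambda)=\lambda/(Kt+\lambda)$. The function $\ell(\lambda)=\lambda_+^2/(Kt+\lambda_+)$ is convex on $\R$. Lemma~\ref{lem:general} with $H=\Lambda=\lambda^2/2$, followed by Jensen's inequality, gives
\[
\P\left(S\ge t+\frac1t\right)\le\frac{2\varphi(t)}{\E\,\ell(t+Z)}\le\frac{2\varphi(t)}{\ell(t)}=\frac{2(K+1)\varphi(t)}t .
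\]

Set $x_0=2.4(K+1)\ge4.8$. For $x\ge x_0$, write $x=t+1/t$ with $t\ge4.5$. Then
\[
\P(S\ge x)\le(K+1)\,\frac{2e}{\sqrt{2\pi}}\,(1+t^{-2})\,e^{1/(2t^2)}\cdot\frac{e^{-x^2/2}}x\le\frac{x_0}x\,e^{-x^2/2}.
\]
For $0<x\le x_0$, the bound $\log M\le\lambda^2/2$ for $Y=\min\{S,x\}$ and Markov's inequality give $\P(S\ge x)\le e^{-x^2/2}$.

Finally, the ratio $\varphi(x)/\Pb(x)$ is increasing and at most $x+1/x$. In both ranges of $x$, therefore,
\[
\P(S\ge x)\le\sqrt{2\pi}\,(x_0+1/x_0)\,\Pb(x).
\]
The constant is less than $13$ for $K=1$ and less than $31$ for $K=4$. \qed

\end{document}
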